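# A Square-Root Speedup for SeLRAP in Tensor Completion: Matching Local Bounds for Stable Runs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Goulart and Comon observed that sequential low-rank approximation and projection (SeLRAP) markedly accelerates iterative hard thresholding (IHT) for tensor completion, although it is barely more accurate than the truncated HOSVD and its sequential variant. We determine the size of this effect near the solution. Consider a noiseless, incoherent, well-conditioned real $I\times\dots\times I$ tensor of fixed order $N\ge3$ and fixed multilinear rank. On average $m$ random entries are observed, where $I^{1+\gamma}\le m\le I^{N-1-\gamma}$ for a fixed $\gamma>0$. Put $\kappa=I^{N-1}/m$. With high probability, from any low-rank start with small entrywise error $\delta$, IHT with suitable step sizes reaches error $\varepsilon$ in $O(\delta\sqrt\kappa+\log(\delta/\varepsilon))$ iterations using SeLRAP, and in $O(\delta\kappa+\log(\delta/\varepsilon))$ using either HOSVD variant. Both leading terms are sharp among stable runs, whose error never exceeds its initial value by more than a small fixed fraction. The HOSVD variants need $\Omega(\delta\kappa)$ iterations on every such tensor, from a suitable start. SeLRAP needs $\Omega(\delta\sqrt\kappa)$ on an explicit family, even if each output is refined by arbitrarily many sweeps of higher-order orthogonal iteration.

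**Index Terms**—Multilinear rank, tensor completion, iterative hard thresholding, lower bound.

## I. INTRODUCTION

Iterative hard thresholding (IHT) completes a tensor of low multilinear rank (mrank) by alternating a gradient step with a low-mrank approximation. The usual approximations are the truncated higher-order SVD (THOSVD) [2] and its sequential variant [3], called sequentially optimal modal projections (SeMP) in [1]. Goulart and Comon [1] obtained SeLRAP by appending a backward projection stage to SeMP, and proved that it is no less accurate than either method at mrank $(1,R,R)$. Their experiments show a gain of at most a few percent in one approximation, but a large gain inside IHT when few entries are observed. This raises the question of how large the latter gain can be.

Existing theory does not settle it. The quasi-optimality factor $N$ is sharp for THOSVD, SeMP and higher-order orthogonal iteration (HOOI) [4], [5], but it concerns a single approximation. The guarantees for IHT in [6], [7] assume a restricted isometry property, which entry sampling lacks, and [8] notes the absence of completion guarantees for such iterations. The closest result is due to Wang, Chen and Wei [9]. They prove entrywise linear convergence of Riemannian gradient descent for $N=3$ from about $I^{3/2}$ samples, initialization included. They also identify the unbalanced unfoldings as the obstacle to omitting their tangent-space projection. The related bias of sampled Gram matrices is well known in spectral initialization [9], [10]. We know of no earlier lower bound on the number of iterations that this bias costs.

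This paper shows that SeLRAP reduces that cost to its square root, and that in the worst case it does no more. Let $\kappa\gg1$ be the number of fibers of one mode per observed entry, and let $\delta$ be the initial entrywise error. For noiseless, incoherent, well-conditioned tensors of fixed order and mrank, in the random sampling model of Sec. II-C and for small $\delta$, we prove the following.

1. With explicit step sizes, IHT converges at a constant linear rate after $O(\delta\sqrt\kappa)$ iterations using SeLRAP, and after $O(\delta\kappa)$ using THOSVD or SeMP (Theorem 4). No resampling or trimming is used.
2. Every such tensor has a start from which THOSVD and SeMP need $\Omega(\delta\kappa)$ iterations to halve the error, for all step sizes that keep the error essentially below its initial value (Theorem 6).
3. On an explicit family, SeLRAP needs $\Omega(\delta\sqrt\kappa)$ iterations under the same condition, even with HOOI refinement. On this family, both lower bounds also hold when the condition is placed on the observable residual, so they cover every descent line search (Theorem 7).

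The remaining cost comes from the SVD stage of SeLRAP. It disappears if the projection stage is fed the subspaces of the previous iterate (Theorem 4).

*Notation:* Tensors are real. We write $\bullet_n$ for the mode-$n$ product, $X_{\langle n\rangle}$ for the mode-$n$ unfolding of $\mathcal X$, and $\mathbf 1$ for the all-ones tensor. Juxtaposed tensors are multiplied entrywise.

*In all inner, matrix and mode products, a sum over an index in $\{1,\dots,I\}$ is replaced by an average.* Sums over core indices are unchanged. This only rescales the unfoldings and alters no algorithm. A *frame* is a matrix with orthonormal columns, and $P^\perp=\mathrm{Id}-P$.

The largest absolute entry is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and the operator norm induced by $|\cdot|$ is $\|\cdot\|_\infty$. Thus $\|A\|_\infty\le C|A|$ and $|AB|\le\|A\|_\infty|B|$, and $\|H\|_2\le\|H\|_\infty$ for symmetric $H$. For arrays, $O(\cdot)$ refers to $|\cdot|$ and $O_\infty(\cdot)$ to $\|\cdot\|_\infty$.

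Constants depend only on the parameters $N,\mathbf r,\sigma,\gamma$ of Sec. II-C, and "small" means below such a constant. The dimension $I$ is large. "With high probability" means with probability tending to one as $I\to\infty$.

## II. STATE OF THE ART

We recall how the three methods approximate a tensor $\mathcal Y$ at mrank $\mathbf r=(R_1,\dots,R_N)$. Their outputs depend only on the spans of the frames involved. For definiteness, singular vectors with zero singular value are discarded, and block-diagonal matrices are decomposed block by block in case of ties.

### A. Truncated HOSVD and SeMP

THOSVD takes $V_n$ to be the frame of the $R_n$ dominant left singular vectors of $Y_{\langle n\rangle}$. SeMP takes those of $W^{(n)}_{\langle n\rangle}$, where
$$\mathcal W^{(1)}=\mathcal Y,\qquad \mathcal W^{(n+1)}=\mathcal W^{(n)}\bullet_nV_n^T. \tag{1}$$
Both return $\mathcal Y\bullet_{n=1}^NV_nV_n^T$. A HOOI sweep [5] refines given frames by replacing each $V_n$ in turn with the dominant frame of the mode-$n$ unfolding of $\mathcal Y\bullet_{l\ne n}V_l^T$. Its output has the same form.

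### B. SeLRAP

Given any frames $V=(V_1,\dots,V_N)$, define $\mathcal W^{(n)}$ by (1), put $\mathcal Z^{(N+1)}=\mathcal W^{(N+1)}$, and compute
$$Z^{(n)}_{\langle n\rangle}=W^{(n)}_{\langle n\rangle}\big(Z^{(n+1)}_{\langle n\rangle}\big)^+Z^{(n+1)}_{\langle n\rangle},\qquad n=N,\dots,1. \tag{2}$$
Write $\mathsf B(\mathcal Y;V)=\mathcal Z^{(1)}$. Each step multiplies $\mathcal Z^{(n+1)}$ along mode $n$ by a matrix, so the result has mrank at most $\mathbf r$.

SeLRAP is $\mathsf B(\mathcal Y;V)$ with the frames of SeMP. For those frames, the step $n=N$ gives the truncated SVD with which the projection stage of [1] begins.

### C. IHT for tensor completion

Fix $N\ge3$, $\mathbf r$, $\sigma\in(0,1]$ and $\gamma>0$. Let $\mathbb T$ be the set of $I\times\dots\times I$ tensors $\mathcal T$ of mrank $\mathbf r$ such that $|\mathcal T|\le1$ and all nonzero singular values of all $T_{\langle n\rangle}$ are at least $\sigma$. In our normalization this expresses bounded coherence and condition number.

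Each entry is observed independently with probability $p$, where
$$I^{1+\gamma}\le pI^N\le I^{N-1-\gamma},\qquad \kappa:=\frac1{pI}\ge I^\gamma. \tag{3}$$
Let $w$ be the tensor equal to $1/p$ at observed positions and to zero elsewhere. IHT is
$$\mathcal X_{t+1}=\mathsf H\big(\mathcal X_t-\eta_t\,w(\mathcal X_t-\mathcal T)\big). \tag{4}$$
It is called TIHT, SeMPIHT or SeLRAPIHT when $\mathsf H$ is THOSVD, SeMP or SeLRAP. For comparison we add the *recycled* iteration, in which $\mathsf H=\mathsf B(\cdot\,;U)$ and $U$ consists of frames for the column spaces of the unfoldings of $\mathcal X_t$.

For $v\in\{\mathbf 1,w\}$ put $\|\mathcal Y\|_v^2=\langle v\mathcal Y,\mathcal Y\rangle$. Then $\|\mathcal X_t-\mathcal T\|_v$ is the *error* if $v=\mathbf 1$, and the *residual* if $v=w$. A run is *error-stable*, respectively *residual-stable*, if all its iterates satisfy
$$\|\mathcal X_t-\mathcal T\|_v\le(1+\zeta)\|\mathcal X_0-\mathcal T\|_v. \tag{5}$$
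The small constant $\zeta\in(0,1)$ is fixed in Sec. IV. Subject to (5), the step sizes may be any real numbers, even ones chosen with knowledge of $\mathcal T$.

## III. CONVERGENCE OF ITERATIVE HARD THRESHOLDING

### A. Response to a sparse perturbation

Call $\mathcal X$ *regular* if it has mrank $\mathbf r$, $|\mathcal X|\le2$, and the nonzero singular values of its unfoldings are at least $\sigma/2$. Let $U_n$ be a frame for the column space of $X_{\langle n\rangle}$. The SVD and the Cauchy–Schwarz inequality give $U_n=O(1)$. With $A_n=U_n^TX_{\langle n\rangle}$, define
$$P_n=U_nU_n^T,\qquad Q_n=A_n^T(A_nA_n^T)^{-1}A_n,\qquad K_n=X_{\langle n\rangle}X_{\langle n\rangle}^T.$$
These matrices and $K_n^+=U_n(A_nA_n^T)^{-1}U_n^T$ are all $O(1)$.

The orthogonal projector onto the tangent space of the mrank-$\mathbf r$ tensors at $\mathcal X$ is $\Pi_{\mathcal X}=\Pi_0+\dots+\Pi_N$ [12], where
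$$\Pi_0\mathcal E=\mathcal E\bullet_{n=1}^NP_n,\qquad(\Pi_n\mathcal E)_{\langle n\rangle}=P_n^\perp E_{\langle n\rangle}Q_n.$$
Every tensor of the form $\mathcal X\bullet_nA$, with $A$ square, is tangent.

Let $\alpha(\mathcal E)$ be the largest mean absolute entry of a slice of $\mathcal E$ (one index fixed). Let $\beta(\mathcal E)$ be the same quantity for fibers (all indices but one fixed). Then
$$\alpha(\mathcal E)\le\beta(\mathcal E)\le|\mathcal E|,\qquad \Pi_{\mathcal X}\mathcal E=O(\alpha(\mathcal E)). \tag{6}$$
For a gradient step, $\beta$ can exceed $\alpha$ by a factor of order $\kappa$. The three methods differ in how $\beta$ enters their output.

**Lemma 1.** Let $U=O(1)$ be a frame with $R=O(1)$ columns. Put $P=UU^T$ and $K=U\Lambda U^T$, where $\Lambda$ is symmetric with eigenvalues in $[c,C]$, $c>0$. If $H$ is symmetric and $\|H\|_\infty\le h$ with $h$ small, the dominant $R$-dimensional eigenspace of $K+H$ has a frame
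$$V=U+P^\perp HK^+U+O(h^2).$$
In particular, $V=U+O(h)$ and $V^TU=\mathrm{Id}+O(h^2)$.

*Proof.* Take a fixed contour that encloses $[c,C]$ and leaves $0$ outside. Since $\|H\|_2\le h$, it encloses exactly the $R$ dominant eigenvalues of $K+H$. On it,
$$(z-K)^{-1}=U(z-\Lambda)^{-1}U^T+P^\perp/z=O_\infty(1).$$
Integrating the Neumann series of $(z-K-H)^{-1}$ gives the spectral projector
$$P'=P+P^\perp HK^++K^+HP^\perp+O_\infty(h^2).$$
Take $V=P'U(U^TP'U)^{-1/2}$. ∎

**Proposition 2.** Let $\mathcal X$ be regular, and put $a=\alpha(\mathcal E)$, $b=\alpha(\mathcal E)\beta(\mathcal E)$ and $h=a+b$.

(i) If $b$ is small, THOSVD and SeMP applied to $\mathcal X+\mathcal E$ have frames $V_n=U_n+O(h)$ and return
$$\mathcal X+\Pi_{\mathcal X}\mathcal E+\sum_{n=1}^N\mathcal X\bullet_n(P_n^\perp\Gamma_nK_n^+)+O(h^2), \tag{7}$$
where $\Gamma_n=O_\infty(b)$ and $\Gamma_1=E_{\langle1\rangle}E_{\langle1\rangle}^T$.

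(ii) If $g\ge a$ is small and $V_n=U_n+O(g)$ are any frames, then
$$\mathsf B(\mathcal X+\mathcal E;V)=\mathcal X+\Pi_{\mathcal X}\mathcal E+O(ag). \tag{8}$$
In particular, for small $b$, SeLRAP returns $\mathcal X+\Pi_{\mathcal X}\mathcal E+O(ah)$.

*Proof.* Let $\mathcal X^{(n)}$ and $\mathcal E^{(n)}$ be the contractions of $\mathcal X$ and $\mathcal E$ with $V_1^T,\dots,V_{n-1}^T$. For THOSVD, omit these contractions.

(i) Since $a^2\le b$, the number $h$ is small. Assume $V_l=U_l+O(h)$ for $l<n$. Let $\tilde X,\tilde E$ be the mode-$n$ unfoldings of $\mathcal X^{(n)},\mathcal E^{(n)}$. The frames are bounded, so $\|\tilde E\|_\infty=O(a)$ and $\|\tilde E^T\|_\infty=O(\beta(\mathcal E))$. Hence $\Gamma_n:=\tilde E\tilde E^T=O_\infty(b)$.

From $\mathcal X\bullet_{l<n}V_lV_l^T=\mathcal X+O(h)$ we obtain
$$\tilde X\tilde X^T=K_n+O(h),\qquad\tilde E\tilde X^T=E_{\langle n\rangle}X_{\langle n\rangle}^T+O(ah)=O(a).$$
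The Gram matrix of $\tilde X+\tilde E$ is therefore $K_n+O_\infty(h)$. As $P_n^\perp\tilde X=0$, Lemma 1 gives $V_n=U_n+O(h)$ and
$$V_nV_n^TP_n=P_n+P_n^\perp\big(E_{\langle n\rangle}X_{\langle n\rangle}^T+\Gamma_n\big)K_n^++O(h^2).$$
Expand $\mathcal X\bullet_{n=1}^N(V_nV_n^TP_n)$, using $X_{\langle n\rangle}^TK_n^+X_{\langle n\rangle}=Q_n$. Adding $\mathcal E\bullet_{n=1}^NV_nV_n^T=\Pi_0\mathcal E+O(ah)$ proves (7).

(ii) Write $\mathcal Z^{(n)}=\mathcal X^{(n)}+\mathcal D^{(n)}$, so that $\mathcal D^{(N+1)}=\mathcal E^{(N+1)}=O(a)$. Fix $n$ and put
$$A=X^{(n+1)}_{\langle n\rangle},\qquad D=D^{(n+1)}_{\langle n\rangle},\qquad L=U_n(V_n^TU_n)^{-1}=U_n+O(g).$$
Then $X^{(n)}_{\langle n\rangle}=LA$. Let $Q'$ project onto the row space of $A+D$. Since $(A+D)Q'=A+D$, we have $AQ'=A+D(\mathrm{Id}-Q')$. Thus (2) becomes the exact recursion
$$D^{(n)}_{\langle n\rangle}=LD(\mathrm{Id}-Q')+E^{(n)}_{\langle n\rangle}Q'. \tag{9}$$

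When $V=U$, the matrix $A$ has full row rank, with singular values at least $\sigma/2$. So if $D=O(a)$, then $Q'$ is $O(1)$ and lies within $O(g)$ of its value at $V=U$, $\mathcal E=0$. By descending induction, every $\mathcal D^{(n)}$ is $O(a)$. Moreover, it changes by $O(ag)$ if $V,L,Q'$ are replaced by their unperturbed values throughout the recursion.

After this replacement, put $\hat{\mathcal D}^{(n)}=\mathcal D^{(n)}\bullet_{l<n}U_l$. Then $\hat{\mathcal D}^{(N+1)}=\Pi_0\mathcal E$ and
$$\hat D^{(n)}_{\langle n\rangle}=\hat D^{(n+1)}_{\langle n\rangle}(\mathrm{Id}-Q_n)+E_{\langle n\rangle}Q_n.$$
We have $(\Pi_l\mathcal E)_{\langle n\rangle}Q_n=0$ for $l>n$, and $(\Pi_0\mathcal E)_{\langle n\rangle}Q_n=P_nE_{\langle n\rangle}Q_n$. It follows that $\hat{\mathcal D}^{(n)}=\Pi_0\mathcal E+\sum_{l\ge n}\Pi_l\mathcal E$. The case $n=1$ is (8). ∎

Thus THOSVD and SeMP pass a bias of size $O(b)$ to their output, whereas SeLRAP multiplies it by $a$. The reason is that (2) reproduces $\mathcal X$ exactly even from inexact frames. A similar exactness property underlies the Tucker integrator of [11].

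We record one consequence. Let $\mathcal T\in\mathbb T$, and let $\mathcal X$ have mrank at most $\mathbf r$, with $\rho=|\mathcal X-\mathcal T|$ small. Then $\mathcal X$ is regular. Apply (i) at $\mathcal T$ with perturbation $\mathcal X-\mathcal T$, for which THOSVD returns $\mathcal X$. This shows that $U_n,P_n,Q_n,K_n^+$ for $\mathcal X$ lie within $O(\rho)$ of those for $\mathcal T$, and that
$$\mathcal X-\mathcal T=\Pi_{\mathcal T}(\mathcal X-\mathcal T)+O(\rho^2),\qquad\Pi_{\mathcal X}\mathcal E=\Pi_{\mathcal T}\mathcal E+O(\rho\,\alpha(\mathcal E)). \tag{10}$$

### B. Properties of the sample

**Lemma 3.** Fix $\mathcal T\in\mathbb T$ and a set $\Xi$ of at least $cI^N$ positions. With high probability:

- **(S1)** $\alpha(w)\le2$ and $\beta(w)\le C\kappa$.
- **(S2)** The operator $M\mathcal Y=\Pi_{\mathcal T}\big((w-\mathbf 1)\Pi_{\mathcal T}\mathcal Y\big)$ satisfies $\|M\|_2\le I^{-\gamma/3}$.
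- **(S3)** At least $p\,\#\Xi/2$ mode-1 fibers contain exactly one observed position, with that position in $\Xi$.

*Proof.* A slice contains on average at least $I^\gamma$ samples, so Chernoff's bound gives $\alpha(w)\le2$. A fiber contains $k$ or more samples with probability at most $I^{-\gamma k}$. A union bound with $k>N/\gamma$ completes (S1).

Property (S2) is the usual tangent-space estimate of matrix completion [13]. Let $\mathbf e_\omega$ be the unit-norm tensor supported at position $\omega$. By (6), $\|\Pi_{\mathcal T}\mathbf e_\omega\|^2=\langle\mathbf e_\omega,\Pi_{\mathcal T}\mathbf e_\omega\rangle\le CI^{1-N}$. Now
$$M=\sum_\omega(w_\omega-1)\langle\Pi_{\mathcal T}\mathbf e_\omega,\cdot\rangle\,\Pi_{\mathcal T}\mathbf e_\omega$$
is a sum of independent centered symmetric operators. Their norms, and the norm of the sum of their second moments, are at most $\ell=CI^{-\gamma}$. The matrix Bernstein inequality [14] gives $\Pr(\|M\|_2>x)\le2I^N\exp(-x^2/(3\ell))$ for $x\le1$. Take $x=I^{-\gamma/3}$.

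The count in (S3) is a sum of independent indicators, one per fiber. Its mean is $p\,\#\Xi\,(1-p)^{I-1}=(1-o(1))\,p\,\#\Xi$, which tends to infinity. Chebyshev's inequality finishes the proof. ∎

### C. Number of iterations

**Theorem 4.** Let $\lambda=\kappa$ for TIHT and SeMPIHT, $\lambda=\sqrt\kappa$ for SeLRAPIHT, and $\lambda=1$ for the recycled iteration. For a suitable constant $C_0$ and any small constant $c_0>0$, define
$$e_0=C_0\delta,\qquad\eta_t=\min\Big\{1,\frac{c_0}{\lambda e_t}\Big\},\qquad e_{t+1}=\Big(1-\frac{\eta_t}2\Big)e_t.$$
For each $\mathcal T\in\mathbb T$, under (3), the following holds with high probability. For every small $\delta$ and every $\mathcal X_0$ of mrank at most $\mathbf r$ with $|\mathcal X_0-\mathcal T|\le\delta$, the iterates satisfy $|\mathcal X_t-\mathcal T|\le2e_t$. Hence entrywise error $\varepsilon\le\delta/2$ is reached within
$$O\big(\delta\lambda+\log(\delta/\varepsilon)\big)$$
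iterations.

*Proof.* We first construct a norm, equivalent to $|\cdot|$, in which $M$ is small. Treating low and high powers separately is in the spirit of the Neumann-series argument of [13].

By (6) and (S1), $\|M\|_\infty\le C$. For a fixed integer $k>3N/(2\gamma)$, (S2) gives
$$\|M^k\|_\infty\le I^{N/2}\|M\|_2^k\le4^{-k}.$$
Therefore $[\mathcal Y]:=\max_{0\le j<k}4^j|M^j\mathcal Y|$ satisfies
$$|\mathcal Y|\le[\mathcal Y]\le C|\mathcal Y|,\qquad[M\mathcal Y]\le\tfrac14[\mathcal Y].$$

Put $\Delta_t=\mathcal X_t-\mathcal T$ and $\Phi_t=\Pi_{\mathcal T}\Delta_t$. We show by induction that $[\Phi_t]\le e_t$ and $|\Delta_t|\le2e_t$. This holds for $t=0$ if $C_0$ is large enough.

Write $e=e_t$ and $\eta=\eta_t$. For $\mathcal E=-\eta w\Delta_t$, (S1) gives $a\le4\eta e$ and $b\le C\kappa\eta^2e^2$. By Proposition 2, the remainder $\mathcal X_{t+1}-\mathcal X_t-\Pi_{\mathcal X_t}\mathcal E$ is

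- $O(b)=O(c_0\eta e)$ for TIHT and SeMPIHT, since $h^2=O(b)$;
- $O(ah)=O((e+c_0^2)\eta e)$ for SeLRAPIHT, since $b\le Cc_0^2$;
- $O(a^2)=O(\eta e^2)$ for the recycled iteration, by (8) with $g=a$.

By (10), $\Pi_{\mathcal X_t}(w\Delta_t)=\Phi_t+M\Phi_t+O(e^2)$. In all cases, then,
$$\Phi_{t+1}=(1-\eta)\Phi_t-\eta M\Phi_t+O\big((c_0+e)\eta e\big). \tag{11}$$
For small $c_0$ and $\delta$ this yields
$$[\Phi_{t+1}]\le(1-3\eta/4)e+\eta e/4=e_{t+1}.$$
Also $\Delta_{t+1}=O(e)$, so (10) gives $|\Delta_{t+1}|\le e_{t+1}+Ce^2\le2e_{t+1}$.

Finally, $e_t$ decreases by $c_0/(2\lambda)$ per iteration while $\eta_t<1$, and is halved at each later iteration. ∎

## IV. LOWER BOUNDS

### A. TIHT and SeMPIHT on every tensor

We construct a start at which the bias in (7) points away from the solution. Fix $\mathcal T\in\mathbb T$. In this subsection, $U_n,P_n,K_n$ refer to $\mathcal T$.

Let $S$ be the coordinate projector selecting the $\lceil\nu I\rceil$ mode-1 slices of $\mathcal T$ of largest norm. Since $U_1=O(1)$, a small constant $\nu>0$ ensures $\|P_1SP_1\|_2\le1/2$. Define
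$$\mathcal F=\mathcal T\bullet_1S,\qquad\mathcal X_0=\mathcal T+\delta\mathcal F. \tag{12}$$
This start merely rescales some slices by $1+\delta$, and it does not depend on the sample. It has mrank $\mathbf r$. Moreover, $\mathcal F$ is tangent at $\mathcal T$, $|\mathcal F|\le1$ and $\|\mathcal F\|^2\ge\nu\sigma^2$.

Consequently, the set $\Xi$ of positions where $\mathcal F_\omega^2\ge\nu\sigma^2/2$ has density at least $\nu\sigma^2/2$. We work on the event of Lemma 3 for this set. Put
$$G=\kappa^{-1}(w\mathcal F)_{\langle1\rangle}(w\mathcal F)_{\langle1\rangle}^T.$$
Then $G$ is positive semidefinite, $SG=G$, and $G=O_\infty(1)$ by (S1). We claim that, for a constant $q>0$,
$$\operatorname{tr}(SP_1^\perp GP_1)\ge q. \tag{13}$$

Consider a fiber counted in (S3), with observed position $\omega=(i,\dots)$. Its column in $U_1^T(w\mathcal F)_{\langle1\rangle}$ is $\kappa\mathcal F_\omega u_i$, where $u_i^T$ is row $i$ of $U_1$. Every fiber of $\mathcal T$ has norm at most one, so $\|u_i\|\ge|\mathcal T_\omega|=|\mathcal F_\omega|$. The column therefore has squared norm at least $c\kappa^2$. Such fibers form a fraction at least $c/\kappa$ of all mode-1 fibers, whence
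$$\operatorname{tr}(GP_1)=\kappa^{-1}\big\|U_1^T(w\mathcal F)_{\langle1\rangle}\big\|^2\ge c'.$$
Now (13) follows from
$$\operatorname{tr}(SP_1^\perp GP_1)=\operatorname{tr}(GP_1)-\operatorname{tr}(P_1SP_1\,P_1GP_1)\ge\tfrac12\operatorname{tr}(GP_1).$$

**Lemma 5.** There are positive constants $\theta\le\sigma\sqrt\nu/4$, $\tau_0$, $c_1$, $C_1$, $C_2$ such that the following holds for small $\delta$. Let $\mathcal X$ have mrank at most $\mathbf r$, with $|\mathcal X-\mathcal X_0|\le\theta\delta$. Let $\mathcal X'$ be its successor under TIHT or SeMPIHT with any real step size $\eta$, and put $\tau=\kappa\eta^2\delta^2$.

(a) If $\tau\le\tau_0$, then for both $v=\mathbf 1$ and $v=w$,
$$|\mathcal X'-\mathcal X|\le C_1\langle v\mathcal F,\mathcal X'-\mathcal X\rangle+C_2/\kappa. \tag{14}$$

(b) If $\tau>\tau_0$, then $\|\mathcal X'-\mathcal T\|\ge c_1$.

*Proof.* The perturbation is $\mathcal E=-\eta\delta\,w(\mathcal F+O(\theta))$. By (S1),
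$$a\le4\sqrt{\tau/\kappa},\qquad b=O(\tau),\qquad E_{\langle1\rangle}E_{\langle1\rangle}^T=\tau\big(G+O_\infty(\theta)\big). \tag{15}$$

(a) By (7), and because $\mathcal X-\mathcal T=O(\delta)$,
$$\mathcal X'-\mathcal X=\mathcal D+O(a+\tau^2+\delta\tau),\qquad\mathcal D=\sum_{n=1}^N\mathcal T\bullet_n(P_n^\perp\Gamma_nK_n^+)=O(\tau).$$
For $n\ge2$, the mode-$n$ fibers of $\mathcal F$ lie in the range of $P_n$, so the $n$th summand is orthogonal to $\mathcal F$. By (13) and (15),
$$\langle\mathcal F,\mathcal D\rangle=\operatorname{tr}(SP_1^\perp\Gamma_1P_1)\ge(q-C\theta)\tau.$$
Both $\mathcal F$ and $\mathcal D$ are tangent at $\mathcal T$. By (S2), inserting the weight $w$ changes this inner product by $O(I^{-\gamma/3}\tau)$. The mean of $v$ is at most 2, so
$$\langle v\mathcal F,\mathcal X'-\mathcal X\rangle\ge\big(q-C(\theta+\tau+\delta+I^{-\gamma/3})\big)\tau-C\sqrt{\tau/\kappa}\ \ge\ \frac q2\,\tau-\frac{C'}\kappa.$$
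The last step takes $\theta$ and $\tau_0$ small and uses the arithmetic–geometric mean inequality. The same expansion gives $|\mathcal X'-\mathcal X|\le C(\tau+1/\kappa)$. Eliminating $\tau$ proves (14).

(b) For every $\eta$, the mode-1 Gram matrix of $\mathcal X+\mathcal E$ is
$$\tilde K=K_1+\tau G+O_\infty\big(\delta+\theta\tau+\sqrt{\tau/\kappa}\big).$$
The remainder is symmetric, so its bound also holds in the spectral norm. Take $\theta$ small, then $\delta$ small and $I$ large relative to $\tau_0$. Since $P_1^\perp K_1=0$, (13) gives
$$R_1\|P_1^\perp\tilde KP_1\|_2\ge\operatorname{tr}(SP_1^\perp\tilde KP_1)\ge q\tau/2.$$

The mode-1 projector $P'$ of either algorithm has rank at most $R_1$ and commutes with $\tilde K$. Writing $d=\|P'-P_1\|_2$, we get
$$\|P_1^\perp\tilde KP_1\|_2=\|P_1^\perp\tilde KP_1-P'^\perp\tilde KP'\|_2\le2d\|\tilde K\|_2\le Cd(1+\tau).$$
Thus $d\ge c\tau_0/(1+\tau_0)$. Because $\operatorname{rank}P'\le\operatorname{rank}P_1$, we have $d=\|P'^\perp P_1\|_2$. Finally, $P'^\perp X'_{\langle1\rangle}=0$, so
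$$\|\mathcal X'-\mathcal T\|\ge\|P'^\perp T_{\langle1\rangle}\|\ge\sigma d.\qquad∎$$

By (14), a step of type (a) that is much longer than $1/\kappa$ must move along the initial error, away from $\mathcal T$. The inequality can be summed over a run.

**Theorem 6.** For each $\mathcal T\in\mathbb T$, under (3), the following holds with high probability for all small $\delta$. Every error-stable run of TIHT or SeMPIHT from the start (12) satisfies
$$\|\mathcal X_t-\mathcal T\|\ge\tfrac12\|\mathcal X_0-\mathcal T\|\qquad\text{for all }t\le c\delta\kappa.$$

*Proof.* We show by induction that $|\mathcal X_t-\mathcal X_0|\le\theta\delta$. This suffices, because $\theta\le\|\mathcal F\|/4$.

Suppose the bound holds at all earlier times. Stability keeps the error below $2\delta<c_1$, so Lemma 5(b) forces $\tau\le\tau_0$ at every step up to time $t$. Summing (14) gives
$$|\mathcal X_t-\mathcal X_0|\le C_1\langle v\mathcal F,\mathcal X_t-\mathcal X_0\rangle+C_2t/\kappa. \tag{16}$$
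For a weight $v$ satisfying (5), here $v=\mathbf 1$, the Cauchy–Schwarz inequality yields
$$\langle v\mathcal F,\mathcal X_t-\mathcal X_0\rangle\le\|\mathcal F\|_v\|\mathcal X_t-\mathcal T\|_v-\delta\|\mathcal F\|_v^2\le\zeta\delta\|\mathcal F\|_v^2\le2\zeta\delta. \tag{17}$$
Fixing $\zeta\le\theta/(4C_1)$ and $c\le\theta/(2C_2)$ closes the induction. ∎

### B. The limit of SeLRAP

The projection stage corrects inexact frames, but it cannot restore a component that the SVD stage has discarded altogether. We exploit this by appending a weak block.

For any $\mathcal T\in\mathbb T$, with $\mathcal X_0$ as in (12), define the block-diagonal tensors
$$\mathcal T^\oplus=\mathcal T\oplus s\mathbf 1,\qquad\mathcal X_0^\oplus=\mathcal X_0\oplus s\mathbf 1, \tag{18}$$
where $s\le\sigma$ is a small positive constant. They have size $2I\times\dots\times2I$ and mrank $(R_1+1,\dots,R_N+1)$, which is now the target mrank. Each entry is still observed with probability $p$, and we keep the weight $1/I$ per index.

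**Theorem 7.** There is a constant $s>0$ such that, for each $\mathcal T\in\mathbb T$ and under (3), the following holds with high probability for all small $\delta$ on the instance (18).

(i) Run SeLRAPIHT with arbitrary real step sizes. At each iteration, allow any finite number of HOOI sweeps, started from the frames of the SeLRAP output. For $t\le c\delta\sqrt\kappa$, either the error at time $t$ is at least half the initial error, or some iterate up to time $t$ vanishes on the whole second block. The latter cannot occur in an error-stable or residual-stable run.

(ii) In every error-stable or residual-stable run of TIHT or SeMPIHT, the error is at least half the initial error for all $t\le c\delta\kappa$.

*Proof.* We apply Lemma 3 to the first block. With high probability, the mean of $w$ on the second block is also at least $1/4$. An iterate vanishing there has error at least $s$ and residual at least $s/2$. Both quantities start below $2\delta$, so for small $\delta$ such an iterate violates either form of (5).

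*Block structure.* Consider an iterate $\mathcal X\oplus s\mathbf 1$, where $\mathcal X$ has mrank at most $\mathbf r$ and $|\mathcal X-\mathcal X_0|\le\theta\delta$. The gradient step gives $(\mathcal X+\mathcal E)\oplus s\mathbf 1$, with $\mathcal E$ and $\tau$ as in Lemma 5.

Every matrix decomposed by the three methods is block diagonal. As long as the second block is present, it contributes exactly one nonzero singular value, namely $s$. If its singular vector is retained in all modes, the output is $\mathsf H(\mathcal X+\mathcal E)\oplus s\mathbf 1$, where $\mathsf H$ now has target $\mathbf r$.

Otherwise the output vanishes on the second block. For SeLRAP, this is because every row space in (2) then lies in the first block. HOOI cannot recover the second block either, since contraction with frames supported in the first block annihilates it.

*Long steps discard the second block.* By (S1), (S2) and $\theta\le\|\mathcal F\|/4$,
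$$\|\mathcal X-\mathcal T\|_w\ge\delta\|\mathcal F\|_w-\sqrt2\,\theta\delta\ge c\delta.$$
Hence
$$\operatorname{tr}\big(E_{\langle1\rangle}E_{\langle1\rangle}^T\big)=\|\mathcal E\|^2=\frac{\eta^2}p\|\mathcal X-\mathcal T\|_w^2\ge c^2I\tau.$$
This matrix has $I$ eigenvalues, each at most $C\tau$ by (15). Its $(2R_1+1)$th largest eigenvalue is therefore at least $c_2\tau$, for a constant $c_2>0$ independent of $s$.

Since $X_{\langle1\rangle}$ has rank at most $R_1$, Weyl's inequality shows that $X_{\langle1\rangle}+E_{\langle1\rangle}$ has $R_1+1$ singular values of size at least $\sqrt{c_2\tau}$. So the second block survives the first truncation only if
$$\tau\le s^2/c_2. \tag{19}$$
Fix $s$ so small that (19) implies $\tau\le\tau_0$ and makes Proposition 2 applicable.

*Proof of (ii).* In a stable run the second block survives, so (19) takes the place of Lemma 5(b). The induction (16)–(17) now applies to the first block with either weight $v$.

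*Proof of (i).* If the second block survives, (15) and (19) give $a=O(\kappa^{-1/2})$. By (6) and (8), SeLRAP returns $\mathcal X+O(a)$ on the first block. By Lemma 1, this output has frames $U_n+O(a)$, where the $U_n$ are now frames of $\mathcal X$.

Consider a HOOI update of mode $n$ when all the differences $|V_l-U_l|$ are small. On the first block it decomposes a matrix $U_nA+O(a)$, where $A=O(1)$ has full row rank and singular values at least $\sigma/4$. The singular values beyond the first $R_n$ are $O(a)$, hence less than $s$, so the second block is kept. Lemma 1 gives a new frame $V_n=U_n+O(a)$. Only the smallness of $|V_l-U_l|$ was used, so the implied constant does not grow with the number of updates. The refined output is again $\mathcal X+O(a)$.

Each iteration that keeps the second block thus moves the iterate by $O(\kappa^{-1/2})$. By induction, the first block stays within $\theta\delta$ of $\mathcal X_0$ for $c\delta\sqrt\kappa$ such iterations, which proves (i). ∎

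### C. Comparison of the algorithms

To match the bounds, we check that the step sizes of Theorem 4 give stable runs on these instances.

**Corollary 8.** Fix a small $\delta>0$ and assume (3). For each $\mathcal T\in\mathbb T$, with high probability, the least number of iterations needed to bring the error below half its initial value is as follows.

| Instance and admissible runs | TIHT, SeMPIHT | SeLRAPIHT | Recycled |
|---|---|---|---|
| (12), error-stable | $\Theta(\kappa)$ | $O(\sqrt\kappa)$ | $O(1)$ |
| (18), error-stable or residual-stable | $\Theta(\kappa)$ | $\Theta(\sqrt\kappa)$ | $O(1)$ |

*Proof.* The lower bounds are Theorems 6 and 7. Theorem 4 applies to both instances. Indeed, $\mathcal T^\oplus$ belongs to the class $\mathbb T$ for dimension $2I$, the enlarged mrank and parameter $2^{-N/2}s$, and (3) holds there with $\gamma/2$ in place of $\gamma$.

In both instances $\Delta_0=\Phi_0$ and $\|\Phi_0\|\ge c\delta$, so Theorem 4 gives the stated counts. By (11) and (S2),
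$$\|\Phi_{t+1}\|\le(1-3\eta_t/4)\|\Phi_t\|+C(c_0+\delta)\eta_t\delta.$$
For small $c_0$ and $\delta$, induction gives $\|\Phi_t\|\le\|\Phi_0\|$. Moreover, $\Delta_t=\Phi_t+O(\delta^2)$ by (10), and $\|\cdot\|_w=(1+o(1))\|\cdot\|$ on tangent tensors by (S2). Hence (5) holds for both weights. ∎

For example, with $N=3$ and $I^{3/2}$ samples, stable runs on (18) take $\Theta(I^{1/2})$ iterations with THOSVD or SeMP and $\Theta(I^{1/4})$ with SeLRAP.

## V. CONCLUSION

In warm-started noiseless completion with far fewer samples than fibers, the advantage of SeLRAP grows polynomially with the dimension. Among stable runs, it replaces an iteration count of order $\kappa$ by one of order $\sqrt\kappa$. In the worst case, neither better stable step sizes nor further HOOI sweeps improve this order. Reusing the previous subspaces does, and gives a dimension-free local rate like that of Riemannian methods [9].

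Our results are asymptotic and do not predict the curves in [1], where $\kappa=1$ and the data are only approximately of low mrank. We have not treated noise, growing ranks, or runs that recover after violating (5). It also remains open whether the $\sqrt\kappa$ lower bound holds on every tensor of $\mathbb T$, as the $\kappa$ lower bound does.
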